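# When Is Model-free Variable Screening Feasible? A Dichotomy for Exchangeable Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free screening methods leave the link between the response and the predictors unspecified, but their guarantees require the true predictors to show up in a marginal or inverse-regression summary. We determine when this requirement can be removed. The design may be any data matrix with exchangeable rows and columns that satisfies a positivity condition, and the response may depend on $s$ of the $p$ predictors in any way. We prove a dichotomy. Either a one-pass weighted leverage score ranks every true predictor first, for every $s$ and every link, from $O(\log p)$ observations, or screening is at least as hard as learning sparse noisy parities. We also find the exact exponent of $p$ in the statistical query cost of screening, for every such design and almost every support. In exponential-family factor models the exponent is $\max(1,s-r)$. Here $r$ is the rank of the loadings of the true predictors, taken over the reals for continuous data and over the rationals for counts. Thus $d$ Gaussian spikes lower the cost from $p^s$ only to $p^{s-d}$, whereas one generic factor makes every link screenable in nearly linear time for counts and genotypes.

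## 1 Introduction

Regression with far more predictors than observations usually begins with a screening step, which must be cheap and must keep every predictor on which the response depends. Fan and Lv (2008) ranked predictors by marginal correlation. Zhu et al. (2011) and Li, Zhong and Zhu (2012) used marginal measures that need no regression model. Zhong, Liu and Zeng (2021) proposed a one-pass score built from the left and right singular vectors of the data matrix, and studied it under a spiked covariance model. Their theory requires elliptically distributed predictors and a coverage condition on the slice means of Li (1991). Each of these guarantees excludes some links, such as pure interactions. This leaves a basic question open: for which designs can a fast method screen *every* link?

For independent predictors the answer is negative. The problem then contains sparse parity with noise, for which the best known algorithms take time $p^{\Omega(s)}$ (Valiant, 2015). Joshi, Misiakiewicz and Srebro (2024) found the exact statistical query exponent for product designs, and it can equal $s$.

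Other designs can be easier. Random perturbation of the input distribution helps for decision trees (Kalai, Samorodnitsky and Teng, 2009), for single-index models and Boolean juntas (Cornacchia, Mikulincer and Mossel, 2025), and for juntas under Markov random fields (Chandrasekaran and Klivans, 2025). In those results the link is fixed before the perturbation is drawn. Arpe and Mossel (2010) treat all noiseless Boolean juntas, given separate samples from several product distributions. Mousavi-Hosseini et al. (2023) show that a spike aligned with the index helps in Gaussian single-index models.

In the screening literature, latent factors are mainly a nuisance to be adjusted for (Wang, 2012; Fan, Wang and Zhao, 2024; Xu et al., 2026), and a signal that survives the adjustment is assumed. In genetics, Park et al. (2018) used variation in ancestry to detect interactions. We take from these works the idea of conditioning on latent structure, and we determine when the resulting signal is guaranteed to exist.

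Our methodological contribution is a leverage score computed within strata of the left singular vectors. It uses no model for the design or the link. Our main theoretical contribution is that this score is universal. Unless sparse noisy parities are easy, an exchangeable design admits screening of all links in time $p^{O(1)}$, with exponent independent of $s$, exactly when one pass of the score suffices. We also identify the exact query exponent and evaluate it for the standard latent variable models. For generic parameters the costs are as follows.

| Design | Cost of screening every link |
|---|---|
| No latent variable | $p^s$ |
| Continuous exponential family with $d$ factors, including Gaussian spikes | $p^{\max(1,s-d)}$ |
| Binary predictors with a fixed number $K\ge2$ of latent classes | $p^{s/2+O(\sqrt s)}$ |
| Counts, genotypes or binary predictors with $d\ge1$ factors | $p$ |

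Section 2 introduces the model and the score. Section 3 states the general theorems, and Section 4 computes the exponents. Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

## 2 Model-free variable screening using stratified leverage score

### 2.1 Model-free regression with exchangeable predictors

Each observation has a latent variable $f\sim\nu$. Each predictor has a *type* $\vartheta_j\sim\Pi$, such as its vector of loadings. Given $f$ and the types, $x=(x_1,\ldots,x_p)$ has density
$$
\prod_{j=1}^p g(x_j\mid f,\vartheta_j) \tag{1}
$$
with respect to $\mu^p$. We call $(\nu,\Pi,g)$ the *design*. None of its parts is known or assumed to be parametric.

By the theorem of Aldous (1981) and Hoover (1979), every infinite array with separately exchangeable rows and columns is a mixture of arrays with this conditional independence structure. Linear and nonlinear factor models, mixture models and admixture models are special cases.

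The response satisfies
$$
y\perp (f,x)\mid x_{\mathcal T},\qquad |\mathcal T|=s. \tag{2}
$$
The conditional law of $y$ given $x_{\mathcal T}$ is the *link*. The set $\mathcal T^*\subset\mathcal T$ of *true predictors* consists of the coordinates on which the link actually depends.

### 2.2 Stratified leverage score

After a fixed increasing transformation, we may suppose that $y$ and all $x_j$ lie in $[0,1]$. Set aside $L$ observations $\tilde x_1,\ldots,\tilde x_L$, and let $(x_i,y_i)$, $i\le n$, be the others. We take $L=\lceil\{\log\min(n,p)\}^{1/3}\rceil$. Draw $\zeta$ uniformly from $[0,1]$ and put
$$
G_{il}=\frac1p\sum_{j=1}^p\min(x_{ij},\tilde x_{lj}),\qquad Z_i=\big(\lfloor 2^L(G_{il}+\zeta)\rfloor\big)_{l\le L}.
$$
Comparing rows through a few reference rows is an idea from graph limit theory (Lovász and Szegedy, 2007).

Given a set $\mathcal A$ of selected predictors, two observations belong to the same *stratum* if they agree in $Z$ and in $[x_{\mathcal A}]_L=\lfloor2^Lx_{\mathcal A}\rfloor$. For a block $S$ disjoint from $\mathcal A$, define
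$$
\hat\omega(S\mid\mathcal A)=\sum_{B}\frac{n_B}{n}\int_0^1\!\!\int_{[0,1]^S}\widehat{\mathrm{cov}}_B\{I(y>u),I(x_S>v)\}^2\,dv\,du. \tag{3}
$$
The sum is over strata, $n_B$ is the size of $B$, and $\widehat{\mathrm{cov}}_B$ is the empirical covariance within $B$. The inequality $x_S>v$ is coordinatewise. We write $\hat\omega_j=\hat\omega(\{j\}\mid\emptyset)$.

Integrating out $v$ gives
$$
\hat\omega(S\mid\mathcal A)=\sum_{i,i'}W_{ii'}\prod_{j\in S}\min(x_{ij},x_{i'j}).
$$
Here $W$ is block diagonal over strata, and its block on $B$ is the doubly centered matrix with entries $\min(y_i,y_{i'})$, divided by $nn_B$. Each score therefore costs $O(n^2)$ operations.

For binary data with singular value decomposition $\mathbf X=\mathbf U\boldsymbol\Lambda\mathbf V^T$, the numbers $G_{il}$ are entries of $\mathbf U\boldsymbol\Lambda^2\mathbf U^T/p$. Padding $W$ with zeros for the reference rows gives
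$$
\hat\omega_j=\mathbf V_{(j)}\,(\boldsymbol\Lambda\mathbf U^TW\mathbf U\boldsymbol\Lambda)\,\mathbf V_{(j)}^T .
$$
This is a weighted leverage score in the sense of Zhong, Liu and Zeng (2021), except that the weight slices the left singular vectors as well as the response. For general data, column $j$ is replaced by its threshold indicators. Within one stratum, the integral in (3) for a single predictor is a multiple of the squared distance covariance of Székely, Rizzo and Bakirov (2007).

> **Algorithm 1. Stratified leverage screening with block size $k$**
>
> **Step 1.** Compute $Z_1,\ldots,Z_n$ and set $\mathcal A=\emptyset$.
>
> **Step 2.** Repeat $s$ times: among the blocks $S$ disjoint from $\mathcal A$ with $1\le|S|\le k$, find one that maximizes $\hat\omega(S\mid\mathcal A)$, and add it to $\mathcal A$.
>
> **Step 3.** Output $\mathcal A$.

The *one-pass version* computes $\hat\omega_1,\ldots,\hat\omega_p$ once and keeps the predictors with the $s$ largest scores.

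## 3 Theoretical Justification

The following conditions are in force throughout.

**Condition 3.1.** The measures $\nu$ and $\Pi$ are probabilities on standard Borel spaces, and $g$ is jointly measurable. The types are independent with law $\Pi$. Given the types, the observations are independent and follow (1).

**Condition 3.2.** The density $g$ is strictly positive. The $\sigma$-finite measure $\mu$ is not concentrated at one point.

**Condition 3.3.** Model (2) holds. The link is arbitrary and may depend on $\vartheta_{\mathcal T}$, but not on $p$ or on the other types.

Condition 3.2 rules out deterministic relations among the predictors, so that $\mathcal T^*$ is well defined. No ellipticity, moment, smoothness or coverage condition is imposed.

We let $p\to\infty$ with $s$ and the design fixed. In Theorems 3.4 and 3.5, $\vartheta_{\mathcal T}$ and the link are also fixed, and probabilities refer to the other types, the data and $\zeta$. "Almost every" refers to $\Pi^s$.

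Two properties of $\vartheta_{\mathcal T}$ govern the problem. We call $\vartheta_{\mathcal T}$ *complete* if
$$
E\{F(x_{\mathcal T})\mid f\}=0\ \text{ a.s.}\quad\Longrightarrow\quad F=0\ \text{ a.s.}
$$
for every bounded $F$. This is the bounded completeness of Lehmann and Scheffé (1950), with $f$ as the parameter.

The *order* of $\vartheta_{\mathcal T}$ is the least $k\ge1$ such that the constants are the only bounded functions $H(x_{\mathcal T})$ with
$$
E(H\mid f,x_S)=E(H\mid f)\quad\text{for all }S\subset\mathcal T,\ |S|\le k. \tag{4}
$$
Taking $S=\mathcal T$ and using Condition 3.2 shows that the order is at most $s$. The order is a conditional, worst-case analogue of the leap of Joshi, Misiakiewicz and Srebro (2024).

Write $H_u(x_{\mathcal T})=P(y>u\mid x)$. The quantity
$$
\gamma_j=\int_0^1E\,\mathrm{var}(H_u\mid x_{\mathcal T\setminus j})\,du
$$
measures the importance of $x_j$, and it is positive exactly when $j\in\mathcal T^*$.

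**Theorem 3.4.** *For almost every complete $\vartheta_{\mathcal T}$ and every link, there is a constant $C$ such that, if $n\ge C\log p$,*
$$
P\Big(\min_{j\in\mathcal T^*}\hat\omega_j>\max_{j\notin\mathcal T^*}\hat\omega_j\Big)\to1 .
$$
*If the predictors take countably many values, then for each $\gamma>0$ the constant and the convergence are uniform over all links with $\min_{j\in\mathcal T^*}\gamma_j\ge\gamma$.*

Thus ranking consistency holds even for links chosen with knowledge of the loadings. For discrete predictors, the only signal condition is that each true predictor matters. The proof is in Section S.2.

To cover all designs we use statistical queries (Kearns, 1998). An algorithm is given the design and the types. It adaptively submits functions $\phi(x,y)$ with values in $[0,1]$, and an oracle returns $E\phi$ to within a tolerance $t$.

**Theorem 3.5.** *For almost every $\vartheta_{\mathcal T}$ of order at most $k$ and every link, there is a constant $C$ such that, if $n\ge C\log p$, Algorithm 1 satisfies*
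$$
|\mathcal A|\le sk,\qquad P(\mathcal T^*\subset\mathcal A)\to1 .
$$
*It uses $O(n^2p^k)$ operations. For any fixed error probability, it can be run with $O(p^k)$ statistical queries of fixed tolerance.*

**Theorem 3.6.** *Let $E_k$ be the set of $s$-tuples of types of order at least $k$. There are nonconstant binary links $H_\vartheta$, $\vartheta\in E_k$, not depending on $p$, with the following property. Draw all types from $\Pi$, let $\mathcal T$ be a uniformly random $s$-tuple of distinct indices, and use the link $H_{\vartheta_{\mathcal T}}$. Fix $t>0$. For every algorithm that makes $o(p^k)$ queries of tolerance $t$ and outputs a set $\mathcal A$ of $o(p)$ predictors, there is an oracle under which*
$$
P(\vartheta_{\mathcal T}\in E_k,\ \mathcal A\cap\mathcal T\ne\emptyset)\to0 .
$$

Together, Theorems 3.5 and 3.6 show that the order is the exact query exponent at almost every support. The upper bound needs no knowledge of the design, and the lower bound allows full knowledge of it. The proofs are in Sections S.2 and S.3.

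We call a design *complete* if, for every $s$, almost every $s$-tuple of types is complete. We call it *tractable* if there is a constant $b$ such that, for every $s$, some algorithm running in time $O(p^b)$ has the following guarantee. For almost every $\vartheta_{\mathcal T}$ and every link, with $\mathcal T$ placed at random, it returns a list of bounded length that contains $\mathcal T^*$ with probability tending to one.

In the *$m$-sparse noisy parity problem*, each example consists of uniform signs $\sigma_1,\ldots,\sigma_N$ and a label $\epsilon\prod_{\ell\in J}\sigma_\ell$. The noise $\epsilon$ is an independent sign with fixed mean $\rho\in(0,1)$, and the goal is to find the $m$-set $J$. In the reduction below, a draw from one of the finite-dimensional distributions associated with the design counts as one operation.

**Theorem 3.7.** *Every design falls under exactly one of two cases.*

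*(a) The design is complete. Then the one-pass score is ranking consistent for every $s$, almost every $\vartheta_{\mathcal T}$ and every link. In particular, the design is tractable.*

*(b) There is an $s_0$ such that, for every $m$, a tuple of $ms_0$ types has order at least $m$ with positive probability. If such a design is tractable with exponent $b\ge1$, then $m$-sparse noisy parity can be solved in randomized time $O(N^{b+1})$ for every $m$.*

The conclusion in (b) contradicts the standard conjecture that the exponent for sparse noisy parity grows with $m$. Under that conjecture, whenever any algorithm makes a design tractable, one pass of the leverage score does too. Unconditionally, the worst-case query exponent either equals one for all $s$ or grows linearly in $s$. The proof is in Section S.4.

## 4 Implementation Issues

Algorithm 1 should be run with block size equal to the order. We now compute the order for the two main classes of latent variable models.

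### 4.1 Decide the block size for factor models

Let $f\in\mathbb R^d$ have a Lebesgue density. On the original scale of the predictors, suppose that
$$
g(x\mid f,\vartheta)=g_0(x\mid\vartheta)\exp\{x\,a(\vartheta)^Tf-\Lambda_\vartheta(f)\}. \tag{5}
$$
We distinguish two cases.

- In the *continuous case*, $\mu$ is Lebesgue measure on an open interval and $g_0$ is continuous in $x$. Put $\mathbb K=\mathbb R$.
- In the *integer case*, $\mu$ is counting measure on a set of consecutive integers. Put $\mathbb K=\mathbb Q$.

Let $r$ be the dimension over $\mathbb K$ of the span of the loadings $a(\vartheta_j)$, $j\in\mathcal T$.

**Theorem 4.1.** *Under (5), the following hold.*

*(i) If $r=s$, then $\vartheta_{\mathcal T}$ is complete.*

*(ii) The order is at most $\max(1,s-r)$. Equality holds in the continuous case, and in the integer case when the support is infinite.*

*(iii) In the integer case, the design is complete if and only if the law of $a(\vartheta)$ has no atoms. In the continuous case, the design is never complete.*

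If the loadings have a density, then almost surely $r=\min(s,d)$ in the continuous case and $r=s$ in the integer case. The difference arises because $f$ sees $x_{\mathcal T}$ only through the statistic $\sum_{j\in\mathcal T}x_ja(\vartheta_j)$. A generic linear map into $\mathbb R^d$ is injective on $\mathbb Z^s$, but it cannot be injective on $\mathbb R^s$ when $d<s$. The proof is in Section S.5.

### 4.2 Decide the block size for mixture models

Let $f$ take $K\ge2$ values, each with positive probability, and let the predictors be binary. A type is now a vector of $K$ success probabilities, and we assume that $\Pi$ has a density on $(0,1)^K$.

Write $V(s,k)=\sum_{i\le k}\binom si$. Let $R(s,K)$ be the least radius for which $K$ Hamming balls cover $\{0,1\}^s$.

**Theorem 4.2.** *Almost surely the order $k$ satisfies*
$$
K\,V(s,k)>2^s\qquad\text{and}\qquad k\le R(s,K)+1 .
$$
*In particular, $s/2-\sqrt{(s\log K)/2}<k\le s/2+1$. If $K=\lfloor2^{\alpha s}\rfloor$ with $0<\alpha<1$, then $k/s$ converges, as $s\to\infty$, to the $\delta\in(0,1/2)$ whose binary entropy is $1-\alpha$.*

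Two classes already halve the exponent. Reducing it to a smaller fraction of $s$ takes exponentially many classes. The proof is in Section S.6.

## 5 Examples

**Example 1.** Let $f$ be standard normal, let $\mathrm{logit}\,P(x_j=1\mid f)=a_jf$ with $a_j\neq0$, and let $y=\prod_{j\in\mathcal T}(2x_j-1)$ with $s$ even. Replacing $x$ by $1-x$ preserves both the law of $x$ and the value of $y$. Hence $y$ is independent of each single predictor, and both slice means of $x$ equal $E(x)$. Marginal scores and inverse-mean scores therefore vanish in the population. However, with $t_j=\tanh(a_jf/2)$,
$$
\mathrm{cov}(y,2x_j-1\mid f)=(1-t_j^2)\prod_{i\in\mathcal T\setminus j}t_i\neq0\quad\text{a.s. for }j\in\mathcal T .
$$
Theorems 3.4 and 4.1 show that every link is exposed in this way when the $a_j$ have a continuous distribution. The same holds for genotypes under logistic factor analysis (Hao, Song and Storey, 2016).

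**Example 2.** Let expression counts be Poisson with log mean $b_j+f_0+a_jf_1$, where $f_0$ represents sequencing depth (compare Townes et al., 2019). If $(f_0,f_1)$ has a density and the $a_j$ have no atoms, one pass screens every link. If depth is the only factor, then $r=1$ and the order is $\max(1,s-1)$.

**Example 3.** Let $x$ be Gaussian with covariance $AA^T+\Psi$, where $\Psi$ is diagonal and the rows of the $p\times d$ matrix $A$ are drawn from a density. This is a spiked model with $d$ eigenvalues of order $p$. One pass screens every link when $s\le d$. For $s>d$, the exact query cost is of order $p^{s-d}$.

## 6 Discussion

For exchangeable designs, the feasibility of model-free screening is a property of the design alone. In the favorable case, a weighted leverage score needs neither the ellipticity nor the coverage condition of Zhong, Liu and Zeng (2021). That case includes the canonical factor models for counts and genotypes with generic loadings.

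The results have several limitations.

- They concern fixed $s$. The constant in $n\ge C\log p$ is not explicit and can be very large, especially when the loadings nearly satisfy a relation with small integer coefficients. We make no claim about performance at practical sample sizes.
- Model (1) excludes local dependence that remains after conditioning on $f$.
- Model (2) excludes a direct effect of $f$ on $y$.
- The exact exponent counts statistical queries. Methods outside that model can lower running-time exponents by a constant factor (Valiant, 2015). The lower bound against all algorithms is the conditional one in Theorem 3.7.

## Supplementary Material

By Condition 3.2, the law of $(f,x_{\mathcal T})$ is equivalent to $\nu\otimes\mu^s$. We use this together with Fubini's theorem without further comment. In particular, a function that is free of each of several coordinates is free of all of them jointly, so (2) also holds with $\mathcal T^*$ in place of $\mathcal T$. The norm $\|\cdot\|$ is the $L^2$ norm.

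### S.1 Three lemmas

For disjoint $S,U\subset\mathcal T$, define
$$
\omega(S\mid U)=\iint E\big[\mathrm{cov}\{H_u,I(x_S>v)\mid f,x_U\}^2\big]\,dv\,du .
$$

**Lemma S.1.** *(i) If $\vartheta_{\mathcal T}$ is complete, then $\omega(\{j\}\mid\emptyset)>0$ for all $j\in\mathcal T^*$.*

*(ii) If the order is at most $k$ and $\mathcal T^*\not\subset U$, then $\omega(S\mid U)>0$ for some $S\subset\mathcal T\setminus U$ with $1\le|S|\le k$.*

*Proof.* The constant function and the indicators $I(x_{S'}>v)$, for nonempty $S'\subset S$, determine finite signed measures on $[0,1]^S$. By right continuity, almost all $v$ suffice. Therefore, if $\omega(S'\mid U)=0$ for all such $S'$, then
$$
E(H_u\mid f,x_U,x_S)=E(H_u\mid f,x_U)\quad\text{for almost every }u. \tag{6}
$$

(i) Suppose that $\omega(\{j\}\mid\emptyset)=0$. For almost every pair $z,z'$ of values of $x_j$, (6) shows that $H_u(z,\cdot)-H_u(z',\cdot)$ has conditional mean zero given $f$. By completeness this difference vanishes. So $H_u$ is free of $x_j$, and $j\notin\mathcal T^*$.

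(ii) Suppose that all these scores vanish. For almost every value $z$ of $x_U$, regard $H_u(z,\cdot)$ as a function of $x_{\mathcal T}$ that ignores $x_U$. By (6) and conditional independence it satisfies (4), so it is constant. Thus $H_u$ is a function of $x_U$, and $\mathcal T^*\subset U$. ∎

Let $M(f)$ be the function $(\vartheta,v)\mapsto P(x_j>v\mid f,\vartheta_j=\vartheta)$, regarded as an element of the separable Hilbert space $L^2(\Pi\otimes dv)$. Let $\tilde f_1,\tilde f_2,\ldots$ be the latent variables of the reference rows. Define the ideal label
$$
Z_L^\circ(f)=\big(\lfloor2^L\{\langle M(f),M(\tilde f_l)\rangle+\zeta\}\rfloor\big)_{l\le L}.
$$

**Lemma S.2.** *For almost every $\vartheta_{\mathcal T}$, and almost surely in $(\tilde f_l)$ and $\zeta$, the following holds. For all bounded $Q(x_{\mathcal T})$ and all $U\subset\mathcal T$,*
$$
\big\|E(Q\mid f,x_U)-E(Q\mid Z_L^\circ,[x_U]_L)\big\|\downarrow0\quad\text{as }L\to\infty .
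$$

*Proof.* Let $\mathcal G$ be the $\sigma$-field generated by $M(f)$, completed by null sets. Expand
$$
M(f)=\sum_a\langle M(f),e_a\rangle e_a
$$
in an orthonormal basis. The series converges in $L^2(\Pi\otimes dv\otimes\nu)$, so a subsequence of its partial sums converges in $L^2(\nu)$ for almost every $(\vartheta,v)$. For fixed $(\vartheta,v)$, each partial sum is $\mathcal G$-measurable.

Hence, for almost every $\vartheta$, the conditional law of a predictor of type $\vartheta$ given $f$ is $\mathcal G$-measurable. When this holds for all types in $\vartheta_{\mathcal T}$, we have $E(Q\mid f,x_U)=E(Q\mid\mathcal G,x_U)$.

The points $M(\tilde f_l)$ are almost surely dense in the support of the law of $M(f)$. Their inner products with $M(f)$ then determine $M(f)$, by Gram–Schmidt orthogonalization. Since dyadic partitions are nested, the $\sigma$-fields generated by $(Z_L^\circ,[x_U]_L)$ increase to that generated by $\mathcal G$ and $x_U$. Martingale convergence finishes the proof. ∎

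Let $\omega_L(S\mid\mathcal A)$ be the population version of (3) with $Z_L^\circ$ in place of $Z$. It is computed conditionally on the types, the $\tilde f_l$ and $\zeta$.

**Lemma S.3.** *There is a constant $C_1=C_1(s,k)$ such that, as $n,p\to\infty$,*
$$
\max_{|S|\le k,\ |\mathcal A|\le sk}\big|\hat\omega(S\mid\mathcal A)-\omega_L(S\mid\mathcal A)\big|\le C_1\sqrt{\frac{\log p}{n}}+o_P(1),
$$
*uniformly over links.*

*Proof.* Both scores have the form $\sum_B\iint\Phi(a_B,b_B,c_B,w_B)\,dv\,du$, where
$$
\Phi(a,b,c,w)=w\,(a/w-bc/w^2)^2 .
$$
The four arguments are the masses of $B\cap\{y>u,x_S>v\}$, $B\cap\{y>u\}$, $B\cap\{x_S>v\}$ and $B$.

On the convex cone $0\le a,b,c\le w$, the function $\Phi$ is homogeneous of degree one with bounded gradient, so it is Lipschitz. Two scores therefore differ by at most a constant times
$$
D=\sum_B\iint\big(|\Delta a_B|+|\Delta b_B|+|\Delta c_B|+|\Delta w_B|\big)\,dv\,du, \tag{7}
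$$
where $\Delta$ denotes the difference of the corresponding masses.

First replace $Z$ by $Z_L^\circ$ in the sample. Given $f_i$ and $\tilde f_l$, the terms of $G_{il}$ with $j\notin\mathcal T$ are independent and have mean $\langle M(f_i),M(\tilde f_l)\rangle$. Hence
$$
E\big|G_{il}-\langle M(f_i),M(\tilde f_l)\rangle\big|\le p^{-1/2}+s/p .
$$
Averaging over $\zeta$, a row changes its label with probability at most $L2^L(p^{-1/2}+s/p)=o(1)$. So the fraction of relabeled rows is $o_P(1)$. For all $S$ and $\mathcal A$ simultaneously, (7) is at most eight times this fraction.

Next compare the ideal sample with the population. The number of strata is at most
$$
N_L=(2^{L+1}+1)^L(2^L+1)^{sk}=n^{o(1)}.
$$
By the Cauchy–Schwarz inequality, $ED\le4\sqrt{N_L/n}=o(1)$. Changing one row changes $D$ by at most $8/n$, so McDiarmid's inequality gives
$$
P(D>ED+z)\le\exp(-nz^2/32).
$$
A union bound over at most $(p+1)^{(s+1)k}$ pairs $(S,\mathcal A)$ proves the lemma. ∎

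### S.2 Proofs of Theorems 3.4 and 3.5

Let $\varepsilon_L^2$ be the maximum of
$$
\iint\big\|E(Q\mid f,x_U)-E(Q\mid Z_L^\circ,[x_U]_L)\big\|^2\,dv\,du
$$
over $S,U\subset\mathcal T$ and over the three choices $Q=H_u$, $Q=I(x_S>v)$ and $Q=H_uI(x_S>v)$. It does not involve the types outside $\mathcal T$. By Lemma S.2 and dominated convergence, $\varepsilon_L\downarrow0$ almost surely.

Fix any $\mathcal A$. Put $U=\mathcal A\cap\mathcal T$, and let $\mathcal B$ be the $\sigma$-field generated by $(Z_L^\circ,[x_{\mathcal A}]_L)$. Then
$$
\sigma(Z_L^\circ,[x_U]_L)\subset\mathcal B\subset\sigma(f,x_{\mathcal A}),\qquad E(Q\mid f,x_{\mathcal A})=E(Q\mid f,x_U).
$$
Since conditional expectations are orthogonal projections,
$$
\|E(Q\mid f,x_U)-E(Q\mid\mathcal B)\|\le\|E(Q\mid f,x_U)-E(Q\mid Z_L^\circ,[x_U]_L)\| . \tag{8}
$$

Inequality (8) has two consequences. First, for $S\subset\mathcal T\setminus\mathcal A$, each of the three conditional means in the covariance is controlled by (8). Therefore
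$$
|\omega_L(S\mid\mathcal A)-\omega(S\mid U)|\le3\varepsilon_L . \tag{9}
$$

Second, suppose that $S$ is disjoint from $\mathcal T^*\cup\mathcal A$. Then $y\perp x_S\mid(f,x_{\mathcal A})$, so
$$
\mathrm{cov}\{I(y>u),I(x_S>v)\mid\mathcal B\}=\mathrm{cov}\{E(H_u\mid f,x_U),I(x_S>v)\mid\mathcal B\}.
$$
The Cauchy–Schwarz inequality and (8) give
$$
\omega_L(S\mid\mathcal A)\le\varepsilon_L^2 . \tag{10}
$$
Both (9) and (10) are uniform over the types of the predictors outside $\mathcal T$.

**Proof of Theorem 3.4.** By Lemma S.1(i), $\delta=\min_{j\in\mathcal T^*}\omega(\{j\}\mid\emptyset)$ is positive. Choose $C$ so that $C_1/\sqrt C\le\delta/4$. By (9), (10) and Lemma S.3, with probability tending to one, every true predictor has score above $2\delta/3$ and every other predictor has score below $\delta/3$.

Now suppose that the predictors take countably many values. A link is then a countable family of probability measures on $[0,1]$. Such families form a compact set in the product of the weak topologies, and convergence in that topology implies convergence of $H_u(x_{\mathcal T})$ in $L^2(du\otimes P)$.

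Thus $\gamma_j$, $\omega(\{j\}\mid\emptyset)$ and $\varepsilon_L$ are continuous functions of the link. On the compact set $\{\gamma_j\ge\gamma\}$, the score $\omega(\{j\}\mid\emptyset)$ has a positive minimum. By Dini's theorem, $\varepsilon_L\to0$ uniformly over links. This gives the uniform statement. ∎

**Proof of Theorem 3.5.** Let $\delta$ be the minimum, over $U\subset\mathcal T$ with $\mathcal T^*\not\subset U$, of the largest score $\omega(S\mid U)$ with $S\subset\mathcal T\setminus U$ and $1\le|S|\le k$. By Lemma S.1(ii), $\delta>0$. Choose $C$ as before.

With probability tending to one, the following holds simultaneously for all $\mathcal A\not\supset\mathcal T^*$ with $|\mathcal A|\le sk$. Some block has score above $2\delta/3$, and every block without a true predictor has score below $\delta/3$. Each round therefore adds a true predictor until none is left. Each round evaluates $O(p^k)$ scores at cost $O(n^2)$.

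For the query version, fix $L$ so large that $\varepsilon_L$ is a small multiple of $\delta$ with the required probability. The algorithm simulates the reference rows from the known design. Strata are then events determined by $x$, so each mass in (7) is a statistical query.

Rounding $u$ and $v$ to a grid of mesh $\eta$ changes the masses by $O(\eta)$ in the sense of (7). A fixed grid and a small fixed tolerance therefore give each score to within $\delta/10$, using a bounded number of queries. ∎

### S.3 Proof of Theorem 3.6

Replace $\mu$ by an equivalent probability measure. The functions $H$ with values in $[0,1]$ form a Polish subset of $L^2(\mu^s)$. The squared norm of each difference in (4) is continuous in $H$ and Borel in $\vartheta$.

The pairs $(\vartheta,H)$ for which $H$ is nonconstant and satisfies (4) for $|S|\le k-1$ therefore form a Borel set, and its projection is $E_k$. The Jankov–von Neumann theorem states that the projection of a Borel subset of a product of standard Borel spaces is analytic and admits a universally measurable selection (Kechris, 1995, Theorem 18.1). Let $H_\vartheta$ be such a selection, and set
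$$
P(y=1\mid x)=H_{\vartheta_{\mathcal T}}(x_{\mathcal T}).
$$

Put $\bar H_\vartheta=E(H_\vartheta\mid f)$, an element of the separable space $L^2(\nu)$. Given $\varepsilon>0$, choose disjoint Borel cells $\mathcal C_1,\ldots,\mathcal C_{N_0}$ of diameter at most $t/2$ that contain $\bar H_\vartheta$ for all $\vartheta\in E_k$ outside a set of measure $\varepsilon$. The number $N_0$ does not depend on $p$.

Condition on the types and on the random seed of the algorithm. Fix one cell and a function $\bar H_0$ in it with values in $[0,1]$. Let $P_0$ be the law under which $P_0(y=1\mid f,x)=\bar H_0(f)$. For each tuple $\mathcal T$ belonging to this cell, write
$$
F_{\mathcal T}=H_{\vartheta_{\mathcal T}}(x_{\mathcal T})-\bar H_{\vartheta_{\mathcal T}}(f).
$$

We use the standard orthogonality argument of Blum et al. (1994). If $|\mathcal T\cap\mathcal T'|\le k-1$, then $F_{\mathcal T}$ and $F_{\mathcal T'}$ are independent given $(f,x_{\mathcal T\cap\mathcal T'})$, and both have conditional mean zero. So they are orthogonal. Consequently each $F_{\mathcal T}$ is orthogonal to all but at most $c_sp^{s-k}$ members of the family, where $c_s$ depends only on $s$.

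For a query $\phi$, let $\tilde\phi(x)=\phi(x,1)-\phi(x,0)$. Then $|\tilde\phi|\le1$ and
$$
|E_{\mathcal T}\phi-E_0\phi|\le t/2+|E(\tilde\phi F_{\mathcal T})| .
$$
Let $\mathcal U$ be the set of tuples for which the last term exceeds $t/2$. With suitable signs,
$$
|\mathcal U|\,t/2\le\Big\|\sum_{\mathcal T\in\mathcal U}\pm F_{\mathcal T}\Big\|\le\big(|\mathcal U|\,c_sp^{s-k}\big)^{1/2},
$$
so $|\mathcal U|\le4c_sp^{s-k}/t^2$.

Let the oracle answer $E_0\phi$ whenever that answer is allowed. If the algorithm makes $q$ queries, then all but $4c_sqp^{s-k}/t^2$ tuples in the cell produce the same transcript, and hence the same output $\mathcal A$. That output meets at most $s|\mathcal A|p^{s-1}$ tuples.

Sum over the cells and divide by the number of tuples. The probability in the theorem is at most
$$
\varepsilon+N_0\cdot O\!\left(\frac{q}{t^2p^k}+\frac{\max|\mathcal A|}{p}\right).
$$
Let $p\to\infty$, and then let $\varepsilon\to0$. ∎

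### S.4 Proof of Theorem 3.7

If the design is complete, Theorem 3.4 applies. Taking $n=\lceil\log^2p\rceil$ shows that the design is tractable.

Otherwise, for some $s_0$, the incomplete $s_0$-tuples of types have probability $\pi_0>0$. As in Section S.3, choose measurably for each of them a nonzero function $F_\vartheta$ with
$$
|F_\vartheta|\le1,\qquad E(F_\vartheta\mid f)=0 .
$$
For complete tuples put $F_\vartheta=0$.

Take $m$ disjoint groups of $s_0$ predictors, and let $F_1,\ldots,F_m$ be their functions. With probability $\pi_0^m$ all of them are nonzero. Their product is then nonzero, by Condition 3.2. Any set $S$ with $|S|<m$ misses a group, so
$$
E(F_1\cdots F_m\mid f,x_S)=0 .
$$
Hence the order is at least $m$.

For the reduction, start from a parity problem on $N$ signs. Draw $p=Ns_0$ types and divide them into $N$ groups. For each example $(\sigma,y)$, draw $f\sim\nu$. Then draw the block $x^{(\ell)}$ of predictors in group $\ell$, independently over $\ell$, from the density
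$$
\{1+\sigma_\ell F_\ell(x^{(\ell)})\}\prod_{j\in\text{group }\ell}g(x_j\mid f,\vartheta_j).
$$
This is a probability density because $E(F_\ell\mid f)=0$.

Averaging over $\sigma$ shows that $(f,x)$ follows (1) exactly. Given $(f,x)$, the signs are independent with means $F_\ell(x^{(\ell)})$. Therefore
$$
E(y\mid f,x)=\rho\prod_{\ell\in J}F_\ell(x^{(\ell)}).
$$
So (2) holds, with $\mathcal T$ the union of the groups in $J$. The other types are independent with law $\Pi$. With probability $\pi_0^m$, every factor in the product is nonconstant, and then every group in $J$ contains a true predictor.

Permute the columns at random and run the screening algorithm with $s=ms_0$. By dominated convergence, its list meets every group in $J$ with probability at least $\pi_0^m-o(1)$.

The list gives a bounded number of candidates for $J$. The correct parity has correlation $\rho$ with the label and every other parity has correlation zero, so $O(\log N)$ new examples test the candidates. A bounded number of repetitions gives success probability at least $2/3$. Generating the data costs $O(p)$ operations per example, so the total time is $O(N^{b+1})$. ∎

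### S.5 Proof of Theorem 4.1

Write $a_j=a(\vartheta_j)$.

**(i)** Suppose that $E(F\mid f)=0$. Consider the signed measure with density $F(x)\prod_jg_0(x_j\mid\vartheta_j)$, and its image under the map $x\mapsto\sum_jx_ja_j$. The Laplace transform of the image vanishes on a set of $f$ of positive Lebesgue measure.

That set lies in the convex region where all the normalizing constants in (5) are finite. The transform is analytic in the interior of this region, so it vanishes there. By uniqueness of Laplace transforms, the image measure is zero. When $r=s$, the map is injective on the support of $x_{\mathcal T}$. Hence $F=0$.

**(ii)** For the upper bound, choose $I\subset\mathcal T$ whose loadings form a basis over $\mathbb K$. By (i), $\vartheta_I$ is complete. Let $H$ satisfy (4) with $k=\max(1,s-r)$.

Apply (4) with $S=\mathcal T\setminus I$. For almost every pair $z,z'$ of values of $x_S$, the function $H(z,\cdot)-H(z',\cdot)$ of $x_I$ has conditional mean zero given $f$, so it vanishes. Thus $H$ depends only on $x_I$. The same argument with $S=\{j\}$, for each $j\in I$, shows that $H$ is constant.

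For the lower bound, suppose that $s-r\ge2$. We use the switching construction from discrete tomography (Hajdu and Tijdeman, 2001). The relations $\sum_jv_ja_j=0$ form a subspace of $\mathbb K^{\mathcal T}$ of dimension $s-r$. So for each $S$ with $|S|=s-r-1$ there is a nonzero relation $v_S$ that vanishes on $S$. Scale it to be integral in the integer case, and very short in the continuous case.

Let $\psi$ be the indicator of a point in the integer case, and of a small box in the continuous case. Place it so that all its translates by sums of distinct $v_S$ lie in a compact subset of the support. With $\tau_v$ denoting translation by $v$, put
$$
\psi^*=\prod_{|S|=s-r-1}(\mathrm{Id}-\tau_{v_S})\,\psi,\qquad F(x)=\frac{\psi^*(x)}{\prod_jg_0(x_j\mid\vartheta_j)} .
$$
The Fourier transform of $\psi^*$ is a product of nonzero entire functions. So $F$ is nonzero, and it is bounded.

For $|S|=s-r-1$, the conditional mean $E(F\mid f,x_S)$ is a multiple of
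$$
\int\psi^*(x)\exp\Big(f^T\sum_jx_ja_j\Big)\,dx_{\mathcal T\setminus S},
$$
where the integral is with respect to counting or Lebesgue measure. Translation by $v_S$ preserves $x_S$, the exponential and the measure. The factor $\mathrm{Id}-\tau_{v_S}$ therefore makes the integral zero. Thus $F$ is nonconstant and satisfies (4) with $k=s-r-1$, and the order is at least $s-r$.

**(iii)** In the integer case, suppose that the law of the loadings has no atoms. The rational span of finitely many vectors is countable, so each new loading almost surely lies outside the span of the previous ones. Hence $r=s$, and (i) applies.

If the law has an atom, then $a_1=a_2$ with positive probability. Take $\psi^*$ equal to $1$ at $(z+1,z)$, to $-1$ at $(z,z+1)$, and to zero elsewhere, where $z$ and $z+1$ are in the support. The corresponding $F$ is nonzero and has $E(F\mid f)=0$.

In the continuous case, $r\le d$. For $s\ge d+2$, the construction in (ii) gives a nonzero $F$ with $E(F\mid f)=0$. ∎

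### S.6 Proof of Theorem 4.2

Identify $H$ with its multilinear extension to $[0,1]^s$. Let $\pi^{(c)}\in(0,1)^s$ be the vector of success probabilities of the predictors in $\mathcal T$ in class $c$. Taylor expansion gives
$$
E(H\mid f=c,x_S)=\sum_{U\subset S}\partial_UH(\pi^{(c)})\prod_{j\in U}(x_j-\pi_j^{(c)}).
$$
Hence (4) is equivalent to the linear system
$$
\partial_UH(\pi^{(c)})=0,\qquad1\le|U|\le k,\quad1\le c\le K. \tag{11}
$$
This system has $K\{V(s,k)-1\}$ equations in $2^s$ unknowns. If its only solutions are the constants, then $K\{V(s,k)-1\}\ge2^s-1$. Since $K\ge2$, it follows that $KV(s,k)>2^s$.

For the upper bound we specialize the points to vertices of the cube, a device used for secant varieties by Catalisano, Geramita and Gimigliano (2002). Let the $\pi^{(c)}$ be the centers of a covering of radius $R=R(s,K)$, and take $k=R+1$.

Then (11) says that $H$ is constant on each Hamming ball of radius $R+1$ about a center. Every edge of the cube lies in one of these balls, so $H$ is constant. Some minor of (11) of size $2^s-1$ is therefore a nonzero polynomial in the $\pi^{(c)}$. It is nonzero almost everywhere, so the order is almost surely at most $R+1$.

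Two antipodal balls give $R(s,K)\le s/2$. For $k\le s/2$, Hoeffding's inequality gives
$$
V(s,k)\le2^s\exp\{-2(s/2-k)^2/s\}.
$$
These two facts yield the stated bounds on $k$.

Finally, if $KV(s,R)\ge s2^s$, then $K$ random balls of radius $R$ leave at most $2^se^{-s}<1$ points uncovered in expectation, so a covering exists. For $\delta<1/2$ we have $V(s,\lfloor\delta s\rfloor)=2^{s\{h(\delta)+o(1)\}}$, where $h$ is the binary entropy. The upper and lower bounds then give the same limit for $k/s$. ∎

## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis* 11, 581–598.

Arpe, J. and E. Mossel (2010). Application of a generalization of Russo's formula to learning from multiple random oracles. *Combinatorics, Probability and Computing* 19, 183–199.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*.

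Catalisano, M. V., A. V. Geramita, and A. Gimigliano (2002). Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra and its Applications* 355, 263–285.

Chandrasekaran, G. and A. Klivans (2025). Learning juntas under Markov random fields. Preprint.

Cornacchia, E., D. Mikulincer, and E. Mossel (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B* 70, 849–911.

Fan, J., W. Wang, and Y. Zhao (2024). Conditional nonparametric variable screening by neural factor regression. arXiv:2408.10825.

Hajdu, L. and R. Tijdeman (2001). Algebraic aspects of discrete tomography. *Journal für die reine und angewandte Mathematik* 534, 119–128.

Hao, W., M. Song, and J. D. Storey (2016). Probabilistic models of genetic variation in structured populations applied to global human studies. *Bioinformatics* 32, 713–721.

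Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Joshi, N., T. Misiakiewicz, and N. Srebro (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

Kalai, A. T., A. Samorodnitsky, and S.-H. Teng (2009). Learning and smoothed analysis. In *Proceedings of FOCS*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45, 983–1006.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Lehmann, E. L. and H. Scheffé (1950). Completeness, similar regions, and unbiased estimation: Part I. *Sankhyā* 10, 305–340.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86, 316–327.

Li, R., W. Zhong, and L. Zhu (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* 107, 1129–1139.

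Lovász, L. and B. Szegedy (2007). Szemerédi's lemma for the analyst. *Geometric and Functional Analysis* 17, 252–270.

Mousavi-Hosseini, A., D. Wu, T. Suzuki, and M. A. Erdogdu (2023). Gradient-based feature learning under structured data. In *Advances in Neural Information Processing Systems*.

Park, D. S., et al. (2018). An ancestry-based approach for detecting interactions. *Genetic Epidemiology* 42, 49–63.

Székely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics* 35, 2769–2794.

Townes, F. W., S. C. Hicks, M. J. Aryee, and R. A. Irizarry (2019). Feature selection and dimension reduction for single-cell RNA-Seq based on a multinomial model. *Genome Biology* 20, 295.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM* 62, Article 13.

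Wang, H. (2012). Factor profiled sure independence screening. *Biometrika* 99, 15–28.

Xu, M., L. Cai, Y. Shi, X. Guo, and Q. Hu (2026). Multicollinearity-agnostic feature screening for non-Euclidean responses: a factor adjusted approach. arXiv:2609.08178.

Zhong, W., Y. Liu, and P. Zeng (2021). A model-free variable screening method based on leverage score. arXiv:2109.09936.

Zhu, L.-P., L. Li, R. Li, and L.-X. Zhu (2011). Model-free feature screening for ultrahigh-dimensional data. *Journal of the American Statistical Association* 106, 1464–1475.
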